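# On cherry-tree copulas as margins of truncated R-vine copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cherry-tree copula of order $k$ is assembled from $k$-dimensional copulas, while a truncated R-vine copula needs pair-copulas only. We ask at which truncation level every cherry-tree copula of order $k$ becomes a margin of an R-vine copula if hidden variables may be added. For Gaussian copulas and $k\ge 3$ we determine this level exactly, and it does not depend on the number $d$ of observed variables. It is $2k-2$ if the enlarged copula must have a density, and $k+1$ if it may be singular. Level $k+1$ also suffices for non-Gaussian copulas, with copies of the observed variables as hidden variables. Both constructions use $O(kd)$ hidden variables. It follows that for $k\ge4$ some Gaussian cherry-tree copulas can be approximated arbitrarily well by margins of nonsingular Gaussian vines of level $k+1$, but cannot be represented by such vines below level $2k-2$.

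## 1 Introduction

Conditional independences make high-dimensional copulas tractable. Cherry-tree copulas encode them by a junction tree with clusters of size $k$. The truncated R-vine copulas of Brechmann et al. (2012), built on the vines of Bedford and Cooke (2002), encode them by setting all pair-copulas above some level to independence. The first class is larger, but the second is specified by bivariate building blocks.

Kovács and Szántai (2016) proposed to fit a cherry-tree first and to turn it into a truncated vine afterwards. Their Lemma 3.13 states that level $k$ is enough when each cluster has at most two different separators, and their Theorem 4.1 that level $k+1$ is always enough. These statements do not hold in general (Remark 5.6), but we show that both become true when variables may be duplicated.

Later work has described when a graph fits a vine on the same variables. Müller and Czado (2018) gave sufficient conditions for Gaussian directed acyclic graphs. Zhu and Kurowicka (2022) identified the independence graphs of vines as the strongly chordal graphs; see also Tran et al. (2024). The smallest strongly chordal supergraph defines a width parameter, studied by Bodlaender et al. (2017).

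Hidden variables enter vine modeling through factor copulas (Krupskii and Joe (2013), Brechmann and Joe (2014)), where they explain dependence common to many variables. Here we use them to remove the obstruction between cherry-trees and vines, a question we have not found in the literature:

*What is the smallest $m$ such that every cherry-tree copula of order $k$, in any dimension, is a margin of an R-vine copula truncated at level $m$?*

The hidden variables have to be restricted. Otherwise a single real variable could encode the whole observed vector and make its coordinates conditionally independent. We consider exact copies and jointly Gaussian variables.

The second section collects the necessary concepts. In the third section we show that level $k+1$ suffices with copies, and that singular Gaussian hidden variables cannot improve on it. The fourth section gives an algorithm which produces a Gaussian vine with a density at level $2k-2$. In the fifth section we prove that this level is the smallest possible. The last section contains conclusions.

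## 2 Preliminaries

Throughout, $k\ge3$ and $n=k-1$. We write $S+v$ and $S-v$ for adding and removing an element. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them.

### 2.1 Cherry-trees and cherry-tree copulas

A *cherry-tree of order $k$* on $V=\{1,\dots,d\}$ is a junction tree whose clusters have $k$ elements and whose separators have $n$ elements. Its graph $G$ joins the vertices lying in a common cluster. A *cherry-tree copula* is a copula with the global Markov property with respect to $G$. For a Gaussian copula this means that the precision matrix $\Theta$ vanishes on the non-edges of $G$.

Number the vertices so that $S_0=\{1,\dots,n\}$ is a separator (any $n$-set, if there is only one cluster) and the clusters are the sets $S_v+v$, $v>n$, where $S_v$ is the set of earlier neighbors of $v$. We call $v$ a *child* of $S_v$. If $S_v\ne S_0$ and $x=\max S_v$, then $S_v=S_x+x-a$ for some $a\in S_x$, and we call $x$ the *predecessor* of $v$.

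Let $D(x)$ consist of $x$ and its descendants in the predecessor relation. For $a\in S_x$ let $D_a(x)$ be the union of the sets $D(v)$ over the children $v$ of $S_x+x-a$. The following facts are immediate by induction.

- All outside neighbors of $D(x)$ belong to $S_x$.
- $D(v)$ and $D(v')$ are nested or anticomplete.
- The sets $D_a(x)$ partition $D(x)-x$, and $a$ has no neighbor in $D_a(x)$.

### 2.2 R-vines and their truncation

We use the description of R-vines by cherry-trees from Kovács and Szántai (2016, Section 2.4).

**Definition 2.1.** An *R-vine structure* on $N$ variables is a sequence of trees $T_1,\dots,T_N$. The nodes of $T_j$ are $j$-element sets, called *clusters*. The clusters of $T_1$ are the singletons. For $j\ge2$, the clusters of $T_j$ are the unions of linked clusters of $T_{j-1}$, and linked clusters of $T_j$ intersect in a cluster of $T_{j-1}$. In each $T_j$, the clusters containing a given variable form a subtree.

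Let $G_m$ be the graph joining two variables if they lie in a common cluster with at most $m$ elements.

**Definition 2.2.** A random vector, or its copula, is an *R-vine truncated at level $m$* if it has the global Markov property with respect to the graph $G_m$ of some R-vine structure.

When there is a density, this is the usual requirement that pair-copulas with at least $m-1$ conditioning variables are independence copulas. Thus $m-1$ trees carry dependence. A nonsingular Gaussian vine has Gaussian pair-copulas with constant parameters in $(-1,1)$.

Put $T=T_{m-1}$, and let $T(v)$ be the subtree of nodes containing $v$. Given a node $W$ and a variable $v\notin W$, the component of $T-W$ containing $T(v)$ is the *side* of $v$. Every edge of $G_m$ lies in the union of two linked nodes of $T$. Hence

$$W \text{ separates variables on different sides in } G_m. \tag{1}$$

**Lemma 2.3.** *Any two variables $a,b$ lie in a unique smallest cluster $C(a,b)$. If $z\notin C(a,b)$, then $C(z,a)$ or $C(z,b)$ strictly contains $C(a,b)$.*

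*Proof.* Let a cluster $C$ be the union of the linked clusters $C-u$ and $C-v$ of $T_j$. This link separates the clusters containing $u$ from those containing $v$. So $C$ is the only cluster with at most $j+1$ elements which contains both.

Start from any cluster containing a set $A$, $|A|\ge2$, and pass to one of its two halves as long as that half contains $A$. We stop at a cluster $C$ as above with $u,v\in A$. For $A=\{a,b\}$ this shows that $C(a,b)$ exists and is contained in every cluster containing $a$ and $b$. For $A=\{a,b,z\}$ we get $C(u,v)\supseteq C(a,b)+z$, so $z\in\{u,v\}$. ∎

### 2.3 Building R-vines from lists

**Definition 2.4.** A *list scheme of length $m$* starts from the empty list and applies the following operations, never exceeding $m$ entries:

- insert a variable not used before, at any position;
- delete the last entry;
- branch, that is, continue from the current list in several separate ways.

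The next lemma rests on the familiar extension of a vine by one variable (Morales-Nápoles (2011)).

**Lemma 2.5.** *For every list scheme of length $m$ there is an R-vine structure in whose graph $G_m$ every list is a clique.*

*Proof.* We maintain an R-vine structure on the variables used so far, in which every nonempty initial segment of every list is a cluster. Deletion and branching preserve this property.

Suppose that $z$ is inserted. Every cluster is contained in one of the next size, so the initial segments of the current list extend to a chain $\emptyset=C_0\subset C_1\subset\dots\subset C_N$, where $C_j$ is a cluster of $T_j$. Attach $C_{j-1}+z$ to $T_j$ as a leaf linked to $C_j$, and let $C_N+z$ be the node of $T_{N+1}$. The conditions of Definition 2.1 remain true. All old clusters survive, and every initial segment of the new list has the form $C_j$ or $C_j+z$. ∎

## 3 Truncated R-vines with copies of the variables

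A list can be *reordered* at the price of one extra place. Going from the last entry to the first, insert a copy of the entry in front of all old entries and delete the original. The copies can be arranged in any order.

**Theorem 3.1.** *Every cherry-tree copula of order $k$ on $d$ variables is a margin of an R-vine copula truncated at level $k+1$, with at most $kd$ hidden variables, each a copy of an observed one. If every cluster contains at most two different separators, level $k$ suffices.*

*Proof.* Start with a list carrying the variables of $S_0$. Suppose that a list carries the variables of $S$, or copies of them. For each child $x$ of $S$, branch and insert $X_x$ at the front. For each $a\in S$ with $D_a(x)\neq\emptyset$, branch again, reorder so that $a$ is last, and delete it. The list now carries $S+x-a$, and we continue recursively. The length is at most $k+1$.

Under the additional condition, there is at most one such $a$ for each $x$. We then reorder before inserting $X_x$, and the length is at most $k$. In both cases there are at most $d$ reorderings, each creating at most $k$ copies.

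Each inserted variable is conditionally independent of all earlier ones, given the list it enters. For a copy this is trivial. For $X_x$ it holds because $S_x$ separates $D(x)$ from the other vertices. This ordered Markov property implies the global Markov property for the graph in which every list is a clique, without any assumption of a density (Lauritzen et al. (1990)). Lemma 2.5 finishes the proof. ∎

More general Gaussian hidden variables do not remove the need for level $k+1$.

**Theorem 3.2.** *There is a Gaussian cherry-tree copula of order $k$ which is not a margin of any Gaussian R-vine truncated at level $k$, singular or not.*

*Proof.* Let $X_1,\dots,X_k$ be standard normal with all correlations equal to $1/2$. We use covariance as the inner product. For $j=1,2,3$ let $E_j$ be the span of the $X_s$ with $s\ne j$. The pairing of $E_i$ with $E_j$ is nondegenerate, because its determinant is a nonzero cofactor of the correlation matrix.

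Choose $3n$ elements $\xi$ of each $E_j$, any $n$ of them linearly independent. For each one add an observed variable $Y=\xi_Y+\varepsilon_Y$ of *type* $j$, with independent standard normal noise. This defines a cherry-tree copula of order $k$, and $\langle Y,Y'\rangle=\langle\xi_Y,\xi_{Y'}\rangle$ for $Y\ne Y'$.

Suppose that it is a margin as in the statement, and let $T=T_n$. Attach each $Y$ as a new leaf to a node containing it. Expand nodes of degree above three into subcubic trees whose nodes keep the same label. For a node labelled $W$, let $q_Y$ be the projection of $Y$ onto the span $Z$ of the variables in $W$; here $\dim Z\le n$. By (1), whenever the path from $Y$ to $Y'$ passes through this node,

$$\langle q_Y,q_{Y'}\rangle=\langle\xi_Y,\xi_{Y'}\rangle. \tag{2}$$

Since the tree is subcubic, for each $j$ some edge $e_j$ has at least $n$ leaves of type $j$ on both sides. There are two cases.

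1) One of the three edges lies on the path between the other two, coincidences allowed. Each of its sides then contains $n$ leaves of each of two types. So the $\xi_Y$ on each side span a space of dimension $k$, and the cross-covariance has rank $k$. By (2) its rank is at most $n$, a contradiction.

2) The edges lie in three different branches at a node $W$. Choose $n$ leaves of type $j$ in the branch of $e_j$, and define linear maps $A_j:E_j\to Z$ by $A_j\xi_Y=q_Y$. By (2), $\langle A_i\xi,A_j\eta\rangle=\langle\xi,\eta\rangle$ for $i\ne j$. Nondegeneracy makes each $A_j$ injective, hence onto. For $\xi\in E_1\cap E_2$ the vector $A_1\xi-A_2\xi$ is orthogonal to $A_3E_3=Z$, so it is zero. The same holds for the other pairs. Thus $z_s=A_jX_s$ does not depend on the choice of $j\ne s$. For any $s,t$ there are distinct $i,j\in\{1,2,3\}$ with $i\ne s$ and $j\ne t$, so $\langle z_s,z_t\rangle=\langle X_s,X_t\rangle$. This gives $k$ independent vectors in $Z$, again a contradiction. ∎

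The construction also has a graph-theoretical consequence. The *largeur d'arborescence* of Colin de Verdière (1998) is the least $r$ such that a graph is a minor of the Cartesian product of a tree with the complete graph $K_r$. Bodlaender et al. (2017) showed that their strongly chordal width is not minor-monotone from width three on. The next theorem identifies the minors of vine graphs.

**Theorem 3.3.** *A graph is a minor of the graph $G_{r+1}$ of some R-vine structure if and only if its largeur d'arborescence is at most $r$.*

*Proof.* We may assume that the vine has more than $r$ variables. Linked nodes of $T_r$ differ in one element. Distribute the elements of each node into $r$ slots, so that along a link the new element takes the slot of the old one. The sets $T(v)\times\{\text{slot of }v\}$ exhibit $G_{r+1}$ as a minor of $T_r\,\square\,K_r$.

Conversely, root a tree and suppose that a list carries the vertices $(t,1),\dots,(t,r)$ of its product with $K_r$. For each child $t'$ of $t$ take a branch. For $i=1,\dots,r$, reorder so that $(t,i)$ is last, insert $(t',i)$ at the front, and delete the last entry. This scheme has length $r+1$. In the graph given by Lemma 2.5, the copies of each vertex form a connected set, and every edge of the product is represented. ∎

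## 4 Gaussian truncated R-vines with a density

Copies destroy the density, and adding noise to them generally changes the margin. We therefore pass different information along the tree: a noisy version of the weighted sum of the neighbors of a variable. The exchange of replication for summation recalls the duality of normal graphs in Forney (2001). Breaking up long sums with auxiliary variables is a standard device for sparse systems (Vanderbei (1991)).

**Theorem 4.1.** *Every Gaussian cherry-tree copula of order $k$ on $d$ variables is a margin of a nonsingular Gaussian R-vine copula truncated at level $2k-2$, with $O(kd)$ hidden variables.*

*Proof.* Let $Q(x)=x^{\mathsf T}\Theta x$. We construct a list scheme of length $2n$ and a positive definite form $\widehat Q(x,u)$ with $\min_u\widehat Q(x,u)=Q(x)$, such that the variables of each monomial of $\widehat Q$ occur together in some list. The Gaussian law with precision form $\widehat Q$ then has the required margin, by the Schur complement formula. It is truncated at level $2n$ by Lemma 2.5.

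We use three identities, valid for linear forms $\alpha,\alpha',\alpha'',\beta$ in the old variables:

$$2x\alpha=\min_u\big\{(u-\alpha)^2+2xu+x^2\big\}, \tag{3}$$

$$(u-\beta-\alpha)^2=\min_{u'}\,2\big\{(u-\beta-u')^2+(u'-\alpha)^2\big\}, \tag{4}$$

$$(u-\alpha'-\alpha'')^2=\min_{u',u''}3\big\{(u-u'-u'')^2+(u'-\alpha')^2+(u''-\alpha'')^2\big\}. \tag{5}$$

In each identity the expression being minimized has a positive definite quadratic part in the new variables. Substituting it for the left-hand side therefore keeps the whole form positive definite, and preserves its minimum over the hidden variables.

Each branch of the scheme is responsible for a set $D$ of observed variables not yet inserted. Put $\alpha_s(D)=\sum_{v\in D}\Theta_{sv}x_v$. Every outside neighbor $s$ of $D$ is represented in the current list, either by $x_s$ itself or by a hidden variable called its *wire*. The *open terms* of the branch are

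$$\sum_{v,w\in D}\Theta_{vw}x_vx_w+\sum_{s\text{ represented by }x_s}2x_s\alpha_s(D)+\sum_{s\text{ with wire }u}\lambda_u\big(u-\alpha_s(D)\big)^2,\qquad \lambda_u>0. \tag{6}$$

Every other term is open in another branch, or is *closed*, meaning that its variables have occurred together in a list. An entry representing no vertex in the current branch is *idle*.

The last entry of the list can be removed by one of the following moves.

- *Drop* it, if it is idle.
- *Convert* $x_s$: insert a wire $u$, apply (3) with $\alpha=\alpha_s(D)$, and delete $x_s$.
- *Renew* a wire $u$: insert $u'$, apply (4), and delete $u$. Normally $\beta=0$. If $x_v$ has just been inserted and removed from $D$, we take $\beta=\Theta_{sv}x_v$ for the wire of $s$.
- *Split* a wire $u$ along a partition of $D$ into anticomplete sets $D',D''$: insert $u',u''$, apply (5) with $\alpha'=\alpha_s(D')$ and $\alpha''=\alpha_s(D'')$, and delete $u$.

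In each move, the new terms which are not of the form (6) are closed. Suppose that every wire whose vertex has neighbors in both $D'$ and $D''$ has been split. Then (6) is a sum of such expressions for $D'$ and $D''$, and we may branch.

Consider a list with the observed variables in front and the wires behind them. A *pass* treats the wires from last to first, dropping, renewing or splitting each. New wires are inserted in front of all old ones, and directly behind the observed variables unless stated otherwise. A pass which starts with $p$ entries and splits $j$ wires never exceeds

$$p+j+1\text{ entries}. \tag{7}$$

**Algorithm 4.2.**

*Input:* A set $S$ with largest element $y$, and a nonempty union $D$ of sets $D(v)$ with $v$ a child of $S$. The current list consists of $x_y$ followed by the $n-1$ wires of $S-y$.

*Output:* A continuation of the scheme which closes all open terms of $D$.

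- **Step 1.** If $D$ contains the sets of several children, separate one of them from the rest. To do so, make a pass splitting all $n-1$ wires, and branch. In each branch make a pass dropping the idle wires, and call the algorithm recursively. Otherwise $D=D(v)$ for a single child $v$, and we go to Step 2.

- **Step 2.** Insert $x_v$ at the front, remove $v$ from $D$, and make a pass renewing all wires. The list consists of $x_v,x_y$ and the wires of $S-y$.

- **Step 3.** For each $a\in S-y$ with $D_a(v)\ne\emptyset$, separate $D_a(v)$ from the rest of $D$. The vertex $a$ has no neighbor in $D_a(v)$, so its wire is only renewed and is assigned to the rest. The pass splits the other $n-2$ wires, and we branch.
  - In the branch of the rest, make a pass dropping the idle wires. This restores the shape of the list after Step 2.
  - In the branch of $D_a(v)$, make a pass dropping the idle wires and inserting the renewed ones between $x_v$ and $x_y$. Now $x_y$ is last. Convert it, and call the algorithm for $S+v-a$ and $D_a(v)$.

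- **Step 4.** The remaining set is $D_y(v)$, for which $x_y$ is idle. If this set is empty, all terms are closed. Otherwise renew the wires, inserting them between $x_v$ and $x_y$, drop $x_y$, and call the algorithm for $S+v-y$ and $D_y(v)$.

To start, write the list $(x_n,\dots,x_1)$, convert $x_1,\dots,x_{n-1}$ in this order, placing the wires directly behind $x_n$, and call the algorithm for $S_0$ and $V\setminus S_0$.

We check the length by (7). The splitting passes need at most $n+(n-1)+1=2n$ places in Step 1, and $(n+1)+(n-2)+1=2n$ places in Step 3. Both leave $2n-1$ entries, so the passes following them also need at most $2n$ places. All other operations need at most $n+2\le2n$.

There is one insertion for each observed variable. There is at most one separation in Step 1 for each child, and there are at most $d$ nonempty sets $D_a(v)$ altogether. Hence there are $O(d)$ passes, each creating at most $2n$ hidden variables. ∎

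**Example 4.3.** For $k=3$, Step 2 gives a list $(x_v,x_y,u)$. Step 4 continues with

$$(x_v,x_y,u)\to(x_v,u',x_y,u)\to(x_v,u',x_y)\to(x_v,u').$$

No list has more than four entries. Every Gaussian cherry-tree copula of order three is therefore a margin of a vine with three trees of nonsingular Gaussian pair-copulas.

## 5 The level $2k-2$ cannot be lowered

Put

$$r=2n-2,\qquad M=2r+1,\qquad N=(n+3)r+3.$$

Construct a cherry-tree as follows. The set $S_0$ has $M$ children, of depth one. For every vertex $x$ of depth less than $N$ and every $a\in S_x$, the set $S_x+x-a$ has $M$ children of the next depth.

Let $\Theta_{vv}=d$, let $\Theta_{uv}=1/(u+v)$ on the edges, and let all other entries be zero. This matrix is diagonally dominant, hence positive definite. If all pairs between two disjoint vertex sets are edges, the corresponding submatrix is a Cauchy matrix and has full rank.

**Theorem 5.1.** *The Gaussian cherry-tree copula with precision matrix $\Theta$ is not a margin of any nonsingular Gaussian R-vine truncated at level $2k-3$, whatever the number of hidden variables.*

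Suppose that it is such a margin. Rescale the observed variables to have precision $\Theta$. The level is $r+1$, and we work in $T=T_r$. For a set $A$ of variables, let $\operatorname{hull}A$ be the smallest subtree of $T$ containing $T(v)$ for all $v\in A$. Adjacency and connectedness of observed vertices always refer to $G$.

The first part of the next lemma is the sparse plus low rank decomposition of a marginal precision matrix, as used by Chandrasekaran et al. (2012).

**Lemma 5.2.** *Let $W$ be a node of $T$ containing $h$ hidden variables.*

*(a) There are vectors $p_v\in\mathbb R^h$, $v\in V\setminus W$, such that $\langle p_u,p_v\rangle=-\Theta_{uv}$ whenever $u$ and $v$ are on different sides of $W$.*

*(b) Among pairwise anticomplete connected subsets of $V$, at most $2r$ have $W$ in their hull.*

*Proof.* (a) Let $H_0$ be the set of hidden variables in $W$, and let $J$ be the precision matrix of the margin on $V\cup H_0$. By (1), $J_{uv}=0$ for $u,v$ on different sides. Moreover

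$$\Theta=J_{VV}-J_{VH_0}J_{H_0H_0}^{-1}J_{H_0V}.$$

Take $p_v=J_{H_0H_0}^{-1/2}J_{H_0v}$.

(b) At most $r-h$ of the sets meet $W$. Any other set with $W$ in its hull has vertices on two sides, and so contains an edge $u_iv_i$ with ends on different sides. Color the sides red and blue so that at least half of these edges get both colors, and for these let $u_i$ be red. For these edges the matrix $(\langle p_{u_i},p_{v_j}\rangle)$ is diagonal and nonsingular, so there are at most $h$ of them. The total is at most $r-h+2h\le2r$. ∎

For $L\subseteq S_x$ define

$$\Gamma(x,L)=\{v\in D(x):L\subseteq S_v\}.$$

This set is connected, because it contains the predecessor of each of its vertices other than $x$. We call $(x,L)$ *detached* if $\operatorname{hull}\Gamma(x,L)$ is disjoint from $T(s)$ for every $s\in L$. In that case, the dependence between $L$ and $\Gamma(x,L)$ has to pass through nodes which contain no variable of $L$.

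**Lemma 5.3.** *Let $(x,L)$ be detached, with $|L|\le n-2$ and $\operatorname{depth}(x)+r\le N$. Then there is a detached pair $(z,L+a)$, with $a\notin L$ and $\operatorname{depth}(z)\le\operatorname{depth}(x)+r$.*

*Proof.* Suppose that there is none. Call $S\supseteq L$ *admissible* if it has children, and they belong to $\Gamma(x,L)$ and have depth at most $\operatorname{depth}(x)+r$. We first show that

$$|C(a,b)|\le r\quad\text{for admissible }S\text{ and distinct }a,b\in S\setminus L. \tag{8}$$

Let $z$ be a child of $S$. Since $\Gamma(z,L+a)\subseteq\Gamma(x,L)$, its hull avoids $T(s)$ for all $s\in L$. The pair $(z,L+a)$ is not detached, so this hull meets $T(a)$. The same argument applies to $b$. Thus $\operatorname{hull}\Gamma(z,L)$ meets both $T(a)$ and $T(b)$.

If $T(a)$ and $T(b)$ were disjoint, the hulls belonging to all $M>2r$ children would contain the node of $T(a)$ nearest to $T(b)$. This contradicts Lemma 5.2(b). So some node of $T$ contains $a$ and $b$, which proves (8).

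Now start with $S=S_x+x-a_0$, where $a_0\in S_x\setminus L$, and with two vertices $a,b\in S\setminus L$. By (8), some child $z$ of $S$ is outside $C(a,b)$. By Lemma 2.3 we may assume that $C(z,a)$ strictly contains $C(a,b)$. Continue with the set $S+z-b$ and the pair $z,a$. After $r-1$ steps the set is still admissible, while the smallest cluster containing the pair has at least $r+1$ elements. This contradicts (8). ∎

Start from a vertex of depth one and $L=\emptyset$, and apply the lemma $n-1$ times. We obtain a detached pair $(x,L)$ with $|L|=n-1$. The set $\Gamma=\Gamma(x,L)$ induces a complete $M$-ary tree of height at least $4r+2$, and each of its vertices is adjacent to all of $L$. We write $\Gamma(z)$ for its subtree rooted at $z$, and call the subtrees of height two *blocks*.

The next proof adapts the three-branch argument for the pathwidth of trees (Ellis et al. (1994)).

**Lemma 5.4.** *There are a node $W\in\operatorname{hull}\Gamma$ and three blocks whose hulls lie in three different components of $T-W$.*

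*Proof.* Let $P$ be a minimal subtree of $T$ meeting the hull of every block. Suppose that $P$ has three leaves. By minimality, each of them is the only node of $P$ in the hull of some block. These three blocks and the median $W$ of the three leaves are as required.

Otherwise $P$ is a path. We show by induction on $j$ that, if $\Gamma(z)$ has height at least $2j+2$, then some node of $P$ lies in the hulls of $j+1$ pairwise anticomplete connected subsets of $\Gamma(z)$.

For $j=0$ take a block. For the induction step take three vertices $z_1,z_2,z_3$ directly below $z$, and a vertex $z_i'$ directly below each $z_i$. Induction gives a node $W_i\in P$ for each $\Gamma(z_i')$. We may assume that $W_2$ lies between $W_1$ and $W_3$, equality allowed. The connected set $\Gamma(z_1)\cup\{z\}\cup\Gamma(z_3)$ is anticomplete to $\Gamma(z_2')$. Its hull contains $W_1$ and $W_3$, hence $W_2$. Adding it to the family for $W_2$ completes the step.

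For $j=2r$ this contradicts Lemma 5.2(b). ∎

*Proof of Theorem 5.1.* Take $W$ and blocks $B_1,B_2,B_3$ from Lemma 5.4, and the vectors $p_v\in\mathbb R^h$ from Lemma 5.2. Since $(x,L)$ is detached, $W\cap L=\emptyset$.

If $W\cap\Gamma=\emptyset$, choose an edge $uv$ of the connected set $\Gamma$ with ends on different sides of $W$. Choose a set $Y_i$ of $n-1$ leaves of each $B_i$, none of them equal or adjacent to $u$ or $v$, if these have been chosen. This is possible because $M^2-2M\ge n-1$.

Let $U_i$ be the span of the vectors $p_y$, $y\in Y_i$. The blocks are anticomplete and lie on different sides, so $U_1,U_2,U_3$ are mutually orthogonal.

Let $L_i$ consist of the vertices of $L$ which are not on the side of $B_i$. By Lemma 5.2(a) and the Cauchy property,

$$\dim U_i\ge\operatorname{rank}\Theta_{L_iY_i}=|L_i|.$$

Each vertex of $L$ belongs to at least two of the sets $L_i$. Therefore

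$$r\ge h\ge\dim U_1+\dim U_2+\dim U_3\ge2(n-1)=r.$$

It follows that $W$ consists entirely of hidden variables, and that $\mathbb R^h=U_1\oplus U_2\oplus U_3$. In particular, the edge $uv$ has been chosen.

For each $i$, at least one of $u,v$ is not on the side of $B_i$. That vertex has no neighbor in $Y_i$, so its vector is orthogonal to $U_i$. Summing over the three orthogonal components gives $\langle p_u,p_v\rangle=0$. But $\langle p_u,p_v\rangle=-\Theta_{uv}\ne0$. ∎

**Corollary 5.5.** *For $k\ge4$ and $k+1\le m\le2k-3$, the copula of Theorem 5.1 is a limit of margins of nonsingular Gaussian R-vines truncated at level $m$, all on one R-vine structure. It is not itself a margin of any nonsingular Gaussian R-vine truncated at that level.*

*Proof.* Apply the construction of Theorem 3.1 to the underlying Gaussian vector. Each inserted variable is a linear function of the current list plus independent noise, and the noise is zero exactly for the copies. Replace these zero noises by normal ones of variance $\delta>0$. The resulting vector is nonsingular and has the same Markov property. Its covariance matrix converges to the original one as $\delta\to0$. The second statement is Theorem 5.1. ∎

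**Remark 5.6.** Theorem 5.1 includes the case of no hidden variables. Since $2k-3\ge k+1$ for $k\ge4$, Theorem 4.1 of Kovács and Szántai (2016) cannot hold as stated. Its proof uses the sufficiency of the two-separator condition. That condition only supplies the next lower cherry-tree, which need not come from a vine. Theorem 3.1 recovers both assertions, with the original levels, once copies are allowed.

## 6 Conclusions

Hidden variables allow a cherry-tree copula to be expressed by a vine whose truncation level depends on the order of the cherry-tree alone. For Gaussian copulas of order $k\ge3$, the exact worst-case level is $k+1$ when singular vines are admitted, and $2k-2$ when a density is required. Equivalently, every Gaussian graphical model of treewidth $w\ge2$ is a margin of a nonsingular Gaussian vine with $2w-1$ trees of pair-copulas, and $2w-2$ trees are not always enough.

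The gap between the two levels matters for fitting. In the range of Corollary 5.5, the Kullback–Leibler divergence from the true copula to the observed margin can be made arbitrarily small, but no nonsingular Gaussian vine attains zero.

Two questions remain open. The example of Theorem 5.1 has $\exp(O(k^2\log k))$ variables, and we do not know the smallest dimension in which level $2k-2$ is needed. The identities (3)–(5) also rely on a quadratic log-density, and we do not know which other parametric families of pair-copulas admit an exact representation with a density at a bounded level.
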